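\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{On the optimality of alternating minimization:\\
the oracle complexity of two-block convex optimization\\ in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, the number of subproblem solves needed to minimize a two-block convex function on a product of Banach spaces is determined up to absolute constants. The admissible methods may be randomized, may evaluate gradients, and may minimize exactly over one block after adding an arbitrary convex term. Let $\kappa_1,\kappa_2$ be the block condition numbers of a strongly convex problem, and let $d_1,d_2$ bound the Banach--Mazur distances of the blocks to Hilbert spaces. The worst-case number of solves for reducing the error by a factor $\eps$ is shown to be of the order
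$\min\{\kappa_1,\kappa_2,d_1\sqrt{\kappa_1},d_2\sqrt{\kappa_2}\}\ln(1/\eps)$.
Hence one of two known methods is always optimal: plain alternating minimization, or Nesterov's acceleration in an equivalent Hilbert norm. In general Banach spaces, alternating minimization cannot be accelerated. Its known rates under (i) quasi-strong convexity, (ii) quadratic functional growth, and (iii) plain convexity are optimal among all admissible methods, with no logarithmic gap. Acceleration is also impossible in Hilbert spaces, if the inner product in which the problem is well conditioned is not given to the method.
\end{abstract}

\section{Introduction}

Coupled problems are often solved by splitting the unknowns into two groups and calling a solver for one group at a time. We consider convex problems of the form
\begin{align}\label{model}
 \min\left\{ H(x_1,x_2) \equiv f(x_1,x_2)+g_1(x_1)+g_2(x_2) \,\big|\, (x_1,x_2)\in\B_1\times\B_2\right\},
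\end{align}
with Banach spaces $\B_1,\B_2$ and a smooth coupling term $f$. The simplest splitting scheme is alternating minimization, the two-block version of the non-linear Gauss--Seidel method~\cite{Ortega}. Its non-asymptotic analysis in Euclidean spaces is due to Beck and Tetruashvili~\cite{Beck2013} and Beck~\cite{Beck2015}.

The algorithm does not refer to any norm. Both~\cite{Both} exploited this and extended the analysis to arbitrary, problem-adapted Banach norms. Under quasi-strong convexity or quadratic functional growth, $O(\kappa\ln(1/\eps))$ iterations reduce the error by a factor $\eps$, where $\kappa$ is the smaller of the two block condition numbers. Under plain convexity, the error after $k$ iterations is $O(1/k)$.

For Hilbert norms, these rates can be improved. Combining block solves with momentum replaces $\kappa$ by $\sqrt{\kappa}$ and $1/k$ by $1/k^2$, cf.~\cite{ChambollePock,DO,Guminov,Tupitsa}. For quadratic problems, the improvement is even available in every Banach norm. Indeed, the Schur complement, preconditioned by the corresponding diagonal block, has condition number at most $\kappa$, and Chebyshev acceleration of the block Gauss--Seidel iteration applies. This suggests that the block solvers themselves might supply the missing geometry. The question is therefore whether the rates in~\cite{Both} reflect a weakness of one algorithm or the true cost of decoupling. Lower bounds for gradient methods do not decide this, since an exact block solve is a global operation.

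In this work, we answer the question for all deterministic and randomized methods which access $f$ through derivatives and through exact solutions of convex subproblems in one block. Our contributions are:
\begin{itemize}
 \item The complexity of strongly convex problems, up to absolute constants, in terms of the two block condition numbers and the distances of the two blocks to Hilbert spaces, cf.\ Theorem~\ref{thm:main}. Without a restriction on the spaces it is $\Theta(\kappa\ln(1/\eps))$, and it is attained by alternating minimization.
 \item Optimality, among all such methods, of the three rates in~\cite{Both}, cf.\ Corollary~\ref{cor:three}.
 \item Optimality of alternating minimization in Hilbert spaces among methods which are not told the inner product, cf.\ Corollary~\ref{cor:hilbert}.
\end{itemize}
The upper bounds follow from known results. The new part is the lower bound, which comes from one family of unconstrained, smooth and strongly convex problems, constructed in Section~\ref{sec:construction}.

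\section{The two-block model problem}\label{sec:problem}

We study~\eqref{model} under the following assumptions, where $i=1,2$. All spaces are real.
\begin{itemize}
 \item[(P1)] $(\B_i,\|\cdot\|_i)$ is a Banach space. The product carries a norm $\|\cdot\|$, inducing the product topology, with $\|(x_1,x_2)\|^2\geq\beta_i\|x_i\|_i^2$ for some $\beta_i>0$.
 \item[(P2)] $g_i:\B_i\to\R\cup\{\infty\}$ is proper, closed, convex, and subdifferentiable on its domain. A starting point $x^0\in\mathrm{dom}\,g_1\times\mathrm{dom}\,g_2$ is given.
 \item[(P3)] $f$ is Fr\'echet differentiable, and $\nabla_i f$ is Lipschitz continuous in $x_i$ with constant $L_i\in(0,\infty]$, uniformly in the other block. At least one $L_i$ is finite.
 \item[(P4)] There is $\sigma>0$ such that $f(y)\geq f(x)+\langle\nabla f(x),y-x\rangle+\frac{\sigma}{2}\|y-x\|^2$ for all $x,y$.
 \item[(P5)] There is a Hilbert norm $|\cdot|_i$ on $\B_i$ with $|\cdot|_i\leq\|\cdot\|_i\leq d_i|\cdot|_i$. We allow $d_i=\infty$, meaning that nothing is assumed.
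\end{itemize}
The optimal value is denoted by $H^\star$, and the block condition numbers are
\[
 \kappa_i:=\frac{L_i}{\sigma\beta_i}.
\]
We refer to everything except $f$ as the \emph{data}: the spaces, the norms, the constants, $g_1$, $g_2$, and $x^0$. A function $f$ satisfying (P3) and (P4) is called \emph{admissible} for these data.

Our functions are not twice differentiable everywhere. We write $F''[h]\leq Q(h)$ if, for all $x$ and $h$, the distributional second derivative of $t\mapsto F(x+th)$ is at most $Q(h)$, and likewise for lower bounds. Two standard facts are used repeatedly. First, a common upper bound of this kind passes to a finite-valued infimum of functions, since an infimum of concave functions is concave. Second, a continuous convex function with $F''[h]\leq L\|h\|^2$ is Fr\'echet differentiable with $L$-Lipschitz derivative, cf.~\cite[Section~3.5]{Zalinescu}. The letters $c,C$ denote positive absolute constants, which may change from line to line, and $a_+:=\max\{a,0\}$.

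\section{Alternating minimization and partitioned methods}\label{sec:methods}

We compare alternating minimization with all methods of the form described in Algorithm~\ref{alg}. Such a method knows the data and has unlimited memory and computing power. Only its calls to $f$ are counted.

\begin{algorithm}[h!]
\caption{Partitioned method with $T$ calls and coarse dimension $M\in\mathbb{N}$}
\label{alg}
\vspace{0.3em}
\textbf{General step:} For $t=1,\dots,T$, use the data and all previous answers to choose a block $i\in\{1,2\}$, a linear subspace $Z_t\subset\B_i$ with $\dim Z_t\leq M$, and a proper closed convex function
\[
 r_t:\B_1\times\B_2\to\R\cup\{\infty\}\qquad\text{with}\qquad\mathrm{dom}\,r_t\subset\{x\,|\,x_i\in Z_t\}.
\]
Receive the answer $x^t:=\mathrm{argmin}\,(f+r_t)$, together with $f(x^t)$ and $\nabla f(x^t)$.

\vspace{0.3em}
\textbf{Output:} Any point $\hat x$, determined by the data and the answers.
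\vspace{0.3em}
\end{algorithm}

The point $x^t$ exists and is unique, since $f+r_t$ is proper, closed and strongly convex. We call $\B_i$ the \emph{restricted block} of the call. The number $M$ is arbitrary, but fixed in advance. A randomized method is a random choice among deterministic ones with the same $T$ and $M$.

Let $\iota_S$ denote the indicator function of a set $S$. The choice $r_t(x)=g_1(x_1)+\iota_{\{y\}}(x_2)$ is a half step of alternating minimization, and $r_t=\iota_{\{x\}}$ evaluates $f$ and $\nabla f$ at $x$. Linear and quadratic terms in $r_t$ give proximal, augmented Lagrangian and stabilized block solves. The subspace $Z_t$ permits exact line searches, subspace searches and coarse corrections. Relaxation, momentum and Anderson extrapolation require no additional calls.

For given data, let $T(\eps)$ be the least $T$ for which some randomized partitioned method, of any coarse dimension, achieves
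\[
 H(\hat x)-H^\star\leq\eps\left(H(x^0)-H^\star\right)
\]
with probability at least $\frac12$ for every admissible $f$.

\begin{lemma}[Upper bounds]\label{lem:upper}
Assume $\mathrm{(P1)}$--$\mathrm{(P5)}$, and let $k\geq0$.
\begin{itemize}
 \item[(a)] With $2k+1$ calls, alternating minimization reduces the error at least by the factor $[(1-1/\kappa_1)(1-1/\kappa_2)]^k$.
 \item[(b)] If $d_i$ and $\kappa_i$ are finite, a deterministic method with $k+1$ calls reduces the error at least by the factor $2\left(1-1/(d_i\sqrt{\kappa_i})\right)^k$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is \cite[Theorem~4.1]{Both}, where one call is spent on the initial half step.

For (b), let $i=1$. As in~\cite{ChambollePock,DO}, we eliminate the second block. Put $\phi(x_1):=\min_{x_2}\{f(x_1,x_2)+g_2(x_2)\}$, and let $G$ be the value of $\nabla_1f$ at the minimizer, which one call provides. The optimality condition for $x_2$, (P3) and (P4) yield
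\[
 \tfrac{\sigma\beta_1}{2}\|h\|_1^2\leq\phi(x_1+h)-\phi(x_1)-\langle G,h\rangle\leq\tfrac{L_1}{2}\|h\|_1^2 .
\]
Thus $G=\nabla\phi(x_1)$, and $\phi$ has condition number at most $\tilde\kappa:=d_1^2\kappa_1$ in the norm $|\cdot|_1$. With $k$ gradients of $\phi$, the accelerated proximal gradient method reduces the error of $\phi+g_1$ by the factor $2(1-\tilde\kappa^{-1/2})^k$, cf.~\cite[Theorem~10.42]{BeckBook}; the proof given there holds in any Hilbert space. A last call recovers the second block.
\end{proof}

\section{Strongly convex case}\label{sec:main}

Our main result states that Lemma~\ref{lem:upper} cannot be improved.

\begin{theorem}[Complexity of two-block minimization]\label{thm:main}
There are absolute constants $c,C,\kappa_0,\eps_0>0$ with the following property. Let $\kappa_1,\kappa_2\in[\kappa_0,\infty]$, not both infinite, let $d_1,d_2\in[1,\infty]$, and put
\[
 \Lambda:=\min\left\{\kappa_1,\ \kappa_2,\ d_1\sqrt{\kappa_1},\ d_2\sqrt{\kappa_2}\right\}.
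\]
\begin{itemize}
 \item[(a)] For all data with these parameters, $T(\eps)\leq C\Lambda\ln(1/\eps)$ for all $\eps\in(0,\eps_0]$.
 \item[(b)] There are data with these parameters, with separable reflexive spaces and $g_1\equiv g_2\equiv0$, such that $T(\eps)\geq c\Lambda\ln(1/\eps)$ for all $\eps\in(0,\eps_0]$.
\end{itemize}
\end{theorem}

The lower bound is realized in an explicit space. Let $\HH$ be the Hilbert space of sequences $x=(x[j])_{j\geq0}$ of \emph{cells} $x[j]\in\ell_2$, with $|x|^2:=\sum_j|x[j]|^2$. Let $\B_1$ consist of the even cells and $\B_2$ of the odd cells. For a power of two $n\geq2$, we equip $\HH=\B_1\times\B_2$ with the norm of $\ell_2(\ell_\infty^n(\ell_2))$,
\begin{align}\label{norm}
 \|x\|^2:=\sum_{i\geq0}\ \max_{in\leq j<(i+1)n}|x[j]|^2,\qquad\text{so that}\qquad \tfrac1n|x|^2\leq\|x\|^2\leq|x|^2 .
\end{align}

\begin{theorem}[Hard instances]\label{thm:hard}
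There are absolute constants $C_0\geq1$ and $c_0\in(0,1)$ with the following property. Let $n\geq2$ be a power of two, $T\geq0$, $M\geq1$, and $\delta>0$. Then there are $\Delta>0$ and a finite family $\mathcal F$ of differentiable functions on $\HH$ such that:
\begin{itemize}
 \item[(a)] Each $f\in\mathcal F$ satisfies $f(0)-\min f=\Delta$ and, for some quadratic form $Q_f$,
 \[
  \|h\|^2\leq Q_f(h)\leq f''[h]\leq C_0\,n\,\|h\|^2 .
 \]
 \item[(b)] For each randomized partitioned method with $T$ calls and coarse dimension $M$, there is $f\in\mathcal F$ such that, with probability at least $1-\delta$,
 \[
  f(\hat x)-\min f\geq c_0\,16^{-T/n}\,\Delta .
 \]
\end{itemize}
\end{theorem}

Theorem~\ref{thm:hard} is proved in Section~\ref{sec:construction}. It corresponds to the case $\kappa_i\approx d_i^2\approx n$, and all other cases follow by a change of the block norms.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
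Put $\kappa_0:=4C_0^2$ and $\eps_0:=c_0^2$. Part (a) follows from Lemma~\ref{lem:upper}.

For (b), note that $\Lambda\geq\sqrt{\kappa_0}=2C_0$. Let $n\geq2$ be the largest power of two with $n\leq\Lambda/C_0$. We use the product norm~\eqref{norm}, $x^0=0$, $\sigma=1$, and the block norms
\[
 \|h\|_i^2:=\max\left\{\tfrac1n|h|^2,\ b_i\|h\|^2\right\},\qquad b_i:=\min\left\{1,d_i^2/n\right\},\qquad h\in\B_i .
\]
By~\eqref{norm}, (P1) holds with $\beta_i=1$, and (P5) holds with $|\cdot|_i:=|\cdot|/\sqrt n$. For $f\in\mathcal F$ and $h\in\B_i$ we have $f''[h]\leq(C_0n/b_i)\|h\|_i^2$, and
\[
 C_0n/b_i=\max\left\{C_0n,\ C_0n^2/d_i^2\right\}\leq\max\left\{\Lambda,\ \Lambda^2/d_i^2\right\}\leq\kappa_i .
\]
So all functions in Theorem~\ref{thm:hard} are admissible with $L_i:=\kappa_i$, whatever $T$ and $M$ are. Take $\delta=\frac14$. A method which reaches the accuracy $\eps$ with probability $\frac12$ must then satisfy $c_016^{-T/n}\leq\eps$. For $\eps\leq\eps_0$, this gives $T\geq\frac n6\ln(1/\eps)\geq\frac{\Lambda}{12C_0}\ln(1/\eps)$.
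\end{proof}

\subsection{Comparison to the literature}

The sharpness of rates for alternating minimization has been examined by a numerical example in~\cite{Both} and by performance estimation in~\cite{Kamri}. Those results concern specific algorithms. Arjevani and Shamir~\cite{Arjevani} prove Euclidean lower bounds which allow exact minimization along single coordinates, for a class of oblivious methods.

For general norms, the closest work is that of Guzm\'an and Nemirovski~\cite{GN}. They show that, on the cube in $\R^m$, methods with $T\leq m$ calls to a local oracle have worst-case error $\Omega(L/(T\ln m))$ for convex functions which are $L$-smooth in the maximum norm. Diakonikolas and Guzm\'an~\cite{DG} extend this to randomized and parallel methods. Acceleration of first-order methods has also been ruled out under relative smoothness~\cite{Dragomir,Aguirre}. Theorem~\ref{thm:main} differs from~\cite{GN,DG} in three respects:
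\begin{itemize}
 \item[(i)] The oracle is not local. It solves arbitrarily regularized problems in an entire block.
 \item[(ii)] The functions are smooth and strongly convex in the same norm.
 \item[(iii)] Upper and lower bounds agree up to absolute constants in $\kappa_1,\kappa_2,d_1,d_2$ and $\eps$.
\end{itemize}

Several tools in the proof are known. Maxima of shifted linear forms go back to Nemirovski and Yudin~\cite{NY}, and are smoothed by infimal convolution in~\cite{GN}. Woodworth and Srebro~\cite{WS} handle proximal oracles and randomization by random directions, flat regions, and a splitting of a chain into even and odd links. Property (b) in Lemma~\ref{lem:chain} below is a robust zero-chain property in the sense of~\cite{Carmon}. Random directions with disjoint supports, and objectives which carry no information far from the origin, are used in~\cite{DG}. The main new ingredients are Lemmas~\ref{lem:sum}, \ref{lem:spring} and~\ref{lem:chain}.

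\section{Construction of the hard instances}\label{sec:construction}

Each cell will hide one direction, and each call will uncover at most two of them. The difficulty is to combine this with strong convexity. Within $n$ consecutive cells, the objective has to be strongly convex in the maximum norm, while a displacement of all $n$ hidden coordinates by one unit may only cost $O(1)$. A network of quadratic springs of lengths $1,2,4,\dots,n$ has these properties. However, a long spring reveals the cell at its far end.

We therefore build springs which pull on their far end only after all cells in between have been reached (Lemma~\ref{lem:spring}). Such a spring of length $w$ has a smoothness constant of order $w$, so adding all of them would lose logarithmic factors. To avoid this, we replace the sum over a group of springs by an approximation which is as smooth as a single term (Lemma~\ref{lem:sum}).

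\subsection{An ordered smooth maximum}

Let $p\geq4$ and $\theta:=1-1/p$. Define $\varphi(u):=\theta+u_+^p/p$ for $u\leq1$ and $\varphi(u):=u$ for $u\geq1$. This is a convex function with Lipschitz derivative. For $a\in\R$, put $N(a,b):=b\,\varphi(a/b)$ if $b>0$, and $N(a,0):=a_+$. For a list $\ell=(\ell_1,\dots,\ell_w)$ of any length, define
\[
 b_{w+1}:=0,\qquad b_j:=N(\ell_j,b_{j+1})\quad(j=w,\dots,1),\qquad P_p(\ell):=b_1 .
\]

\begin{lemma}[Ordered maximum]\label{lem:max}
Let $w<p$.
\begin{itemize}
 \item[(a)] $P_p$ is convex, non-decreasing in each entry, positively homogeneous, and
 \[
  (1-w/p)\max_j(\ell_j)_+\leq P_p(\ell)\leq\max_j(\ell_j)_+ .
 \]
 In particular, $P_p$ is $1$-Lipschitz with respect to $\|\cdot\|_\infty$.
 \item[(b)] If $\ell_k\geq\ell_j$ for all $j>k$, then $P_p(\ell)=P_p(\ell_1,\dots,\ell_k)$.
 \item[(c)] Let $\ell(t)$ be a locally $C^{1,1}$ curve and $P(t):=P_p(\ell(t))$. On the open set $\{P>0\}$, the function $P$ is locally $C^{1,1}$, $|P'|\leq\|\ell'\|_\infty$, and almost everywhere
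 \[
  P''\leq\max_j(\ell_j'')_++8p\,\|\ell'\|_\infty^2/P .
 \]
\end{itemize}
\end{lemma}

\begin{proof}
Young's inequality gives $\max\{a,\theta b\}\leq N(a,b)\leq\max\{a,b\}$. Hence $N$ is continuous on $\R\times[0,\infty)$. As the perspective of $\varphi$, it is convex and positively homogeneous. For $b>0$ and $u:=\min\{a_+/b,1\}$, its partial derivatives are
\[
 N_a=u^{p-1}\geq0,\qquad N_b=\theta(1-u^p)\geq0,
\]
and $N_a+N_b\leq1$, again by Young's inequality. Part (a) follows by induction, using $\theta^w\geq1-w/p$. In the situation of (b), we have $b_{k+1}\leq(\ell_k)_+$, and thus $b_k=(\ell_k)_+=N(\ell_k,0)$.

We prove (c) for each $b_j$ by downward induction. Write $a=\ell_j$ and $b=b_{j+1}$. Where $b_j>0$, either $b>0$, or $a>b=0$ and $b_j=a$ locally. This gives the regularity and the bound on $b_j'$. On the set $\{a\geq b,\ b_j>0\}$ we have $b_j'=a'$, and hence $b_j''=a''$ almost everywhere. On the open set $\{a<b,\ b_j>0\}$ we have $b>0$ and, almost everywhere,
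\begin{align*}
 b_j''&=N_a\,a''+N_b\,b''+(p-1)u^{p-2}\frac{(a'-ub')^2}{b}\\
 &\leq\max_i(\ell_i'')_++(p-1)\left[8(1-u^p)+4u^{p-2}\right]\frac{\|\ell'\|_\infty^2}{b}.
\end{align*}
Since $u^{p-2}\leq u^p+2/p$, the bracket is at most $8+8/p$. Finally, $(p-1)(8+8/p)\leq8p$ and $b\geq b_j$.
\end{proof}

\begin{lemma}[Smooth approximation of a sum]\label{lem:sum}
Let $w,K\in\mathbb N$ with $K^6\leq w$. For $\ell=(\ell^1,\dots,\ell^K)\in(\R^w)^K$, put
\[
 \alpha_i:=P_{4w}(\ell^i),\qquad S:=\sum_{i=1}^K\alpha_i^2 .
\]
There is a convex function $W$ on $(\R^w)^K$, non-decreasing in each entry and positively homogeneous of degree two, such that:
\begin{itemize}
 \item[(a)] $\left(1-\frac1{8K^2}\right)S\leq W\leq S$.
 \item[(b)] $W''[h]\leq900\,w\,\|h\|_\infty^2$.
 \item[(c)] Let $1\leq i_0\leq K$. On the set where $\alpha_i=0$ for all $i>i_0$, the value of $W$ is determined by $\ell^1,\dots,\ell^{i_0-1}$ and $\alpha_{i_0}$.
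\end{itemize}
\end{lemma}

\begin{proof}
Let $A:=P_{4w}^2$ on $\R^w$. On any line, the zero set of $A$ is an interval, possibly empty, and $A'$ tends to zero at its end points. Thus Lemma~\ref{lem:max}(c) yields $A''[h]\leq(2+64w)\|h\|_\infty^2$. Define
\[
 B(y):=\min_{z\in\R^w}\left\{A(y-z)+16K^2\|z\|_4^2\right\}=\min_{z\in\R^w}\left\{A(z)+16K^2\|y-z\|_4^2\right\}.
\]
Like $A$, this function is convex, non-decreasing and positively homogeneous of degree two. We have $\sqrt{A(y-z)}\geq\sqrt{A(y)}-\|z\|_4$, and $(\|\cdot\|_4^2)''[h]\leq6\|h\|_4^2\leq6\sqrt w\|h\|_\infty^2$. Therefore
\[
 \left(1-\tfrac1{16K^2}\right)A\leq B\leq A,\qquad B''[h]\leq96K^2\sqrt w\,\|h\|_\infty^2 .
\]
Now set
\[
 U_i(\ell):=\sum_{i'<i}B(\ell^{i'})+A(\ell^i),\qquad W:=P_{16K^3}(U_1,\dots,U_K).
\]
Convexity, monotonicity and homogeneity are inherited. By Lemma~\ref{lem:max}(a), $W\leq\max_iU_i\leq S$ and $W\geq(1-\frac1{16K^2})U_K\geq(1-\frac1{16K^2})^2S$. This proves (a).

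For (b), consider a line with direction $h$, where $\|h\|_\infty=1$. Each $U_i$ contains only one copy of $A$, so $U_i''\leq96K^3\sqrt w+66w\leq162w$. The function $\sqrt{U_i}$ is sublinear and bounded by $\sqrt K\|\cdot\|_\infty$. Hence $|U_i'|^2\leq4KU_i\leq\frac{16}3KW$. On $\{W>0\}$, Lemma~\ref{lem:max}(c) gives
\[
 W''\leq162w+8\cdot16K^3\cdot\tfrac{16}3K\leq900w .
\]
Since $|W'|^2\leq\frac{16}3KW$ there, the zero set is treated as for $A$.

In the situation of (c), $U_i=\sum_{i'\leq i_0}B(\ell^{i'})\leq U_{i_0}$ for all $i>i_0$. Lemma~\ref{lem:max}(b) gives $W=P_{16K^3}(U_1,\dots,U_{i_0})$, which involves $\ell^{i_0}$ only through $A(\ell^{i_0})=\alpha_{i_0}^2$.
\end{proof}

\subsection{Delayed springs}

Let $w$, $K$ and $W$ be as in Lemma~\ref{lem:sum}, and let $\tau\geq0$ and $\gamma:=1/(2K)$. For $\xi=(\xi_0,\dots,\xi_{Kw})$, write $z_i:=\xi_{iw}$. For $m\in\R^K$, $1\leq i\leq K$ and $1\leq j\leq w$, put
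\begin{align}\label{ell}
 \tilde m_i:=m_i+\gamma\sum_{i'>i}(m_{i'}-m_i),\qquad
 \ell^i_j:=z_{i-1}+\tilde m_i-2\xi_{(i-1)w+j}-4j\tau .
\end{align}
Thus $\tilde m_i$ is a convex combination of $m_i,\dots,m_K$, with weight at least $\frac12$ on $m_i$ and weight $\gamma$ on each later entry. Define
\begin{align*}
 \Psi(\xi,m)&:=\sum_{i=1}^K\left[\tfrac12(z_{i-1}-m_i)^2+\tfrac12(z_i-m_i)^2+7w\tau\,m_i\right]+8W(\ell),\\
 \Phi(\xi)=\Phi^\tau_{w,K}(\xi)&:=\min_{m\in[0,\infty)^K}\Psi(\xi,m),\qquad\qquad
 \Gamma(\xi):=\Phi(\xi)-\tfrac12\sum_{i=1}^K\left(z_{i-1}^2+z_i^2\right).
\end{align*}

\begin{lemma}[Delayed springs]\label{lem:spring}
The function $\Phi$ has the following properties.
\begin{itemize}
 \item[(a)] $\Phi-\frac14\sum_i(z_{i-1}-z_i)^2$ is convex and non-negative, and $\Phi''[h]\leq Cw\|h\|_\infty^2$.
 \item[(b)] As $\tau\to0$, $\Phi^\tau_{w,K}\to\Phi^0_{w,K}$ uniformly on bounded sets. The limit is positively homogeneous of degree two, and $\Phi^0_{w,K}(\xi)\leq9\sum_i(z_{i-1}-z_i)^2$ if $\xi_0\geq\xi_1\geq\dots\geq\xi_{Kw}\geq0$.
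 \item[(c)] Let $0\leq k\leq Kw$, and let $|\xi_j|\leq\tau$ for all $j\geq k$. Then $\Gamma(\xi)=\Gamma(\xi_0,\dots,\xi_k,0,\dots,0)$. If $k=0$, then $\Gamma(\xi)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The two squares in the $i$-th bracket add up to $\frac14(z_{i-1}-z_i)^2+(m_i-\frac{z_{i-1}+z_i}2)^2$, and partial minimization preserves convexity. For fixed $m$, the map $\xi\mapsto\ell$ is affine and $3$-Lipschitz in the maximum norm. So $\Psi(\cdot,m)''[h]\leq(2K+72\cdot900w)\|h\|_\infty^2$, and this bound passes to the minimum.

(b) For bounded $\xi$ and $\tau$ the minimizers $m$ are bounded, and $\Psi$ is jointly continuous in $(\xi,m,\tau)$. This gives the convergence. Homogeneity for $\tau=0$ is clear. For non-increasing $\xi\geq0$, choose $m_i=z_i$. Then $\tilde m_i\leq z_i$ and $\ell_j^i\leq z_{i-1}-z_i$, so $W\leq S\leq\sum_i(z_{i-1}-z_i)^2$.

(c) Put $i_0:=\lceil k/w\rceil$, and let $\mathcal M$ be the set of all $m\geq0$ with $m_i=0$ for $i\geq i_0$. We first show that
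\begin{align}\label{kkt}
 \partial_{m_i}\Psi(\xi,m)\geq0\qquad\text{for all }m\in\mathcal M\text{ and }i\geq\max\{i_0,1\}.
\end{align}
Fix $m\in\mathcal M$. Each entry of $\ell$, and thus $W(\ell)$, is non-decreasing in each $m_i$. For $i>i_0$ we have $|z_{i-1}|,|z_i|\leq\tau$, whence $\partial_{m_i}\Psi\geq-2\tau+7w\tau\geq0$. Moreover, $\ell_j^i\leq3\tau-4\tau\leq0$, so that
\begin{align}\label{future}
 \alpha_i=0\qquad\text{for all }i>i_0 .
\end{align}
Now let $i_0\geq1$ and $\alpha:=\alpha_{i_0}$. We claim that
\begin{align}\label{force}
 \partial_{m_{i_0}}W(\ell)\geq\tfrac3{16}\,\alpha .
\end{align}
We may assume $\alpha>0$. The function $m\mapsto W(\ell)$ is convex on all of $\R^K$. So, for any $t>0$, the derivative in~\eqref{force} is at least $1/t$ times the decrease of $W$ caused by lowering $m_{i_0}$ by $t$. Recall that $\max_j\ell_j^i\leq\frac43\alpha_i$ by Lemma~\ref{lem:max}(a). We distinguish two cases.
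\begin{itemize}
 \item[(i)] If $\alpha\leq\gamma\sqrt S$, take $t=\frac43\sqrt S/\gamma$. All entries of $\ell^1,\dots,\ell^{i_0}$ decrease by at least $\frac43\sqrt S$, and the other lists do not change. By~\eqref{future}, $W$ drops from at least $\frac78S$ to zero. The derivative is at least $\frac{21}{32}\gamma\sqrt S\geq\frac{21}{32}\alpha$.
 \item[(ii)] If $\alpha>\gamma\sqrt S$, take $t=\frac83\alpha$. Then $\alpha_{i_0}$ drops to zero and no $\alpha_i$ increases, so the new value of $W$ is at most $S-\alpha^2$. By Lemma~\ref{lem:sum}(a), the old value is at least $S-\frac12\gamma^2S\geq S-\frac12\alpha^2$. The derivative is at least $\frac3{16}\alpha$.
\end{itemize}
This proves~\eqref{force}. It follows that $8\,\partial_{m_{i_0}}W\geq\frac32\alpha\geq\ell_w^{i_0}=z_{i_0-1}-2z_{i_0}-4w\tau$. Since $|z_{i_0}|\leq\tau$,
\[
 \partial_{m_{i_0}}\Psi\geq-z_{i_0-1}-z_{i_0}+7w\tau+\left(z_{i_0-1}-2z_{i_0}-4w\tau\right)=3(w\tau-z_{i_0})\geq0,
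\]
which completes the proof of~\eqref{kkt}.

By~\eqref{kkt} and convexity, replacing the entries $m_i$, $i\geq i_0$, of any $m\geq0$ by zero does not increase $\Psi$. Hence
\[
 \Gamma(\xi)=\min_{m\in\mathcal M}\Big\{\sum_{1\leq i<i_0}m_i\left(m_i-z_{i-1}-z_i+7w\tau\right)+8W(\ell)\Big\}.
\]
For $k=0$, this vanishes by~\eqref{future}. Let $k\geq1$. The sum and the lists $\ell^1,\dots,\ell^{i_0-1}$ involve only coordinates $\xi_j$ with $j<k$. By~\eqref{future} and Lemma~\ref{lem:sum}(c), it remains to consider $\alpha_{i_0}$. For $j_0:=k-(i_0-1)w$ and $j>j_0$, \eqref{ell} gives $\ell^{i_0}_{j_0}-\ell_j^{i_0}\geq-4\tau+4\tau(j-j_0)\geq0$. By Lemma~\ref{lem:max}(b), $\alpha_{i_0}$ is determined by $\xi_0,\dots,\xi_k$. As the truncated vector satisfies the same hypothesis as $\xi$, the assertion follows.
\end{proof}

\subsection{A strongly convex chain}

Let $n=2^s\geq2$, $I\in\mathbb N$, $J:=In$, and $\mu:=10^{-8}$. For $\xi=(\xi_0,\dots,\xi_J)$, extended by zeros, define $\|\xi\|$ as in~\eqref{norm} with scalar cells.

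\begin{lemma}[Chain]\label{lem:chain}
There are $\tau>0$, weights $c_0',\dots,c_J'\geq1$, a quadratic form $E$, and a function $F:\R^{J+1}\to\R$ with $F(0)=0$ and $\nabla F(0)=(-1,0,\dots,0)$, such that:
\begin{itemize}
 \item[(a)] $\frac\mu2\|\eta\|^2\leq E(\eta)\leq F''[\eta]\leq Cn\|\eta\|^2$, and $E(\eta)\leq\sum_jc_j'\eta_j^2\leq Cn\|\eta\|^2$.
 \item[(b)] Put $G(\xi):=F(\xi)-\frac12\sum_jc_j'\xi_j^2$. If $0\leq k\leq J$ and $|\xi_j|\leq\tau$ for all $j\geq k$, then $G(\xi)=G(\xi_0,\dots,\xi_k,0,\dots,0)$.
 \item[(c)] If $|\xi_J|\leq\tau$, then $F(\xi)-\min F\geq\mu\,4^{-I}\,|\min F|$.
\end{itemize}
\end{lemma}

\begin{proof}
For $l=0,\dots,s$, put
\[
 w_l:=2^l,\qquad K_l:=2^{\lfloor\min\{l,s-l\}/6\rfloor},\qquad a_l:=\sqrt{K_l}.
\]
Then $K_l^6\leq\min\{w_l,n/w_l\}$, the number $K_lw_l$ divides $n$, $a_0=a_s=1$, and
\begin{align}\label{summable}
 \sum_{l=0}^s\frac1{a_l}\leq12\sum_{u\geq0}2^{-u/2}\leq41 .
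\end{align}
With $b$ running through the multiples of $K_lw_l$ in $[0,J)$, define
\[
 F_\tau(\xi):=\sum_{l=0}^sa_l\sum_b\Phi^\tau_{w_l,K_l}(\xi_b,\dots,\xi_{b+K_lw_l})+\frac\mu2\sum_{i=0}^I\xi_{in}^2-\xi_0 .
\]
Each term $\Phi$ involves only one \emph{window} $\{in,\dots,(i+1)n\}$. We will take $F=F_\tau$ for a small $\tau>0$.

Consider the graph on $\{0,\dots,J\}$ which has, for each $l$ and each multiple $j<J$ of $w_l$, an edge $\{j,j+w_l\}$ of weight $a_l$. Let $c_j'$ be the total weight of the edges at $j$, increased by $\mu$ if $n$ divides $j$, and put
\[
 E(\eta):=\frac12\sum_{\text{edges}}a_l\,(\eta_j-\eta_{j+w_l})^2+\mu\sum_{i=0}^I\eta_{in}^2 .
\]

(a) Lemma~\ref{lem:spring}(a) gives $F_\tau''\geq E$. The bound $E(\eta)\leq\sum_jc_j'\eta_j^2$ holds edge by edge. By binary expansion, each point $j$ of a window is joined to its left end $in$ by a path within the window, with at most one edge of each length. By the Cauchy--Schwarz inequality and~\eqref{summable},
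\[
 \eta_j^2\leq2\eta_{in}^2+82\sum_{\text{edges in the window}}a_l\,(\eta_{j'}-\eta_{j'+w_l})^2 .
\]
Summation over the windows gives $\|\eta\|^2\leq\frac2\mu E(\eta)$.

For the upper bounds, let $\bar\eta$ be the maximum of $|\eta_j|$ on one window. The terms $\Phi$ of this window contribute at most
\[
 \sum_la_l\,\frac{n}{K_lw_l}\,Cw_l\,\bar\eta^2=Cn\,\bar\eta^2\sum_l\frac1{a_l}
\]
to $F_\tau''[\eta]$. Its edges contribute at most $\sum_l2a_l(n/w_l)\bar\eta^2\leq2n\bar\eta^2\sum_l1/a_l$ to $\sum_jc_j'\eta_j^2$. The values $\bar\eta^2$ add up to at most $2\|\eta\|^2$, so~\eqref{summable} proves (a) for every $\tau\geq0$.

(b) The function $G$ is the sum of $-\xi_0$ and of the terms $a_l\Gamma(\xi_b,\dots,\xi_{b+K_lw_l})$. Terms with $b+K_lw_l\leq k$ are not affected by the truncation. By Lemma~\ref{lem:spring}(c), terms with $b\geq k$ vanish before and after it, and the remaining ones do not change. In particular, $G(\xi)=-\xi_0$ near zero if $\tau>0$, which gives $F(0)$ and $\nabla F(0)$.

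(c) First let $\tau=0$. Let $R_i$ be the sum of those terms of $F_0(\xi)+\xi_0$ which involve only $\xi_{in},\dots,\xi_J$. The rest of $F_0$ involves only $\xi_0,\dots,\xi_{in}$. Given $y\geq0$, put $\nu:=\sqrt\mu=10^{-4}$, set $\xi_{(i+k)n}:=(1-\nu)^ky$, and interpolate linearly. By Lemma~\ref{lem:spring}(b) and~\eqref{summable}, the terms $\Phi$ of a window on which $\xi$ drops by $d$ add up to at most $9\sum_la_l(w_l/n)d^2\leq369\,d^2$. Therefore
\begin{align}\label{tail}
 \min\left\{R_i(\xi)\,\big|\,\xi_{in}=y\right\}\leq370\,\nu^2y^2\sum_{k\geq0}(1-\nu)^{2k}\leq370\,\nu y^2\leq\frac{y^2}{16}.
\end{align}
Let $\xi^\star$ minimize $F_0$, and put $y_i:=\xi^\star_{in}$. Minimization along the ray through $\xi^\star$ and homogeneity show that $\min F_0=-y_0/2$. By~\eqref{tail} with $i=0$ and $y=8$, we have $\min F_0\leq-4$. So $y_0\geq8$.

Moreover, $\xi^\star$ minimizes $R_i$ subject to $\xi_{in}=y_i$. If $i<I$ and $y_i\geq0$, then Lemma~\ref{lem:spring}(a) for $l=s$ and~\eqref{tail} give $\frac14(y_i-y_{i+1})^2\leq R_i(\xi^\star)\leq y_i^2/16$. Hence $y_{i+1}\geq y_i/2$, and $y_I\geq2^{-I}y_0$ by induction.

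The functions $F_\tau$ are strongly convex, uniformly in $\tau$, and converge to $F_0$ uniformly on bounded sets. So their minimizers $\xi^\tau$ and their minima converge. Fix $\tau>0$ such that $\xi_J^\tau-\tau\geq2^{-I-1}y_0$ and $|\min F_\tau|\leq y_0$. For $|\xi_J|\leq\tau$, we obtain
\[
 F_\tau(\xi)-\min F_\tau\geq\tfrac12E(\xi-\xi^\tau)\geq\tfrac\mu2(\xi_J-\xi^\tau_J)^2\geq\tfrac\mu8\,4^{-I}y_0^2\geq\mu\,4^{-I}|\min F_\tau| .\qedhere
\]
\end{proof}

\subsection{Hiding the chain}

It remains to place the chain in $\HH$ along random directions.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:chain} with $I:=\lfloor2T/n\rfloor+1$. Then $J>2T$ and $4^{-I}\geq\frac14\,16^{-T/n}$.

\medskip\noindent\emph{Step 1: Embedding.}
Let $v=(v_0,\dots,v_J)$, where each $v_j\in\ell_2$ is a unit vector or zero. Put $c_j':=1$ for $j>J$, and
\[
 \xi_v(x):=\big(\langle v_j,x[j]\rangle\big)_{j=0}^J,\qquad
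 q(x):=\tfrac12\sum_{j\geq0}c_j'\,|x[j]|^2,\qquad
 \tilde f_v:=q+G\circ\xi_v .
\]
Let $x^\perp[j]$ be the component of $x[j]$ orthogonal to $v_j$, and $x^\perp[j]:=x[j]$ for $j>J$. Then
\begin{align}\label{split}
 \tilde f_v(x)=F(\xi_v(x))+\tfrac12\sum_jc_j'\,|x^\perp[j]|^2 .
\end{align}
Define $Q_v(h):=E(\xi_v(h))+\sum_jc_j'|h^\perp[j]|^2$. By Lemma~\ref{lem:chain}(a),
\begin{align}\label{sandwich}
 \tfrac\mu2\|h\|^2\leq Q_v(h),\qquad Q_v(h)\leq q''[h]\leq Cn\|h\|^2,\qquad Q_v(h)\leq\tilde f_v''[h]\leq Cn\|h\|^2 .
\end{align}

\medskip\noindent\emph{Step 2: Cut-off.}
Fix a smooth function $\chi:\R\to[0,1]$ which equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $\lambda\in(0,1]$, put $\omega(x):=\chi(\lambda\ln|x|)$, $\omega(0):=1$, and
\[
 f_v:=q+\omega\cdot(G\circ\xi_v).
\]
Along a line with direction $h$, $f_v$ is locally $C^{1,1}$, and almost everywhere
\[
 f_v''=(1-\omega)\,q''+\omega\,\tilde f_v''+2\omega'\,(G\circ\xi_v)'+\omega''\,(G\circ\xi_v).
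\]
The derivatives of $\omega$ vanish for $|x|\leq1$, and they satisfy $|\omega'|\leq C\lambda|h|/|x|$ and $|\omega''|\leq C\lambda|h|^2/|x|^2$. Since $\nabla G$ is Lipschitz, there is $C_G$, independent of $v$, with $|G\circ\xi_v|\leq C_G|x|^2$ and $|(G\circ\xi_v)'|\leq C_G|x||h|$ for $|x|\geq1$. So the last two terms are bounded in modulus by $CC_G\lambda n\|h\|^2$. For small $\lambda$, \eqref{sandwich} gives, for all $v$,
\begin{align}\label{final-sandwich}
 \tfrac\mu4\|h\|^2\leq\tfrac12Q_v(h)\leq f_v''[h]\leq Cn\|h\|^2 .
\end{align}
We fix such a $\lambda$ with $e^{1/\lambda}>8n/\mu$, and put $\rho:=e^{2/\lambda}$.

Both $f_v$ and $\tilde f_v$ are bounded below by $-|x|+\frac\mu{8n}|x|^2$. Thus both are positive for $|x|>8n/\mu$, and they agree for $|x|\leq8n/\mu$. If all $v_j$ are unit vectors, then~\eqref{split} and Lemma~\ref{lem:chain}(c) imply that $\min f_v=\min F<0=f_v(0)$, and that
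\begin{align}\label{gap}
 f_v(x)-\min f_v\geq\mu\,4^{-I}|\min F|\qquad\text{if }\ |x|>\rho\ \text{ or }\ |\langle v_J,x[J]\rangle|\leq\tau .
\end{align}
Write $v^k:=(v_0,\dots,v_k,0,\dots,0)$. Lemma~\ref{lem:chain}(b) and the cut-off show that
\begin{align}\label{local}
 f_v=f_{v^k}\ \text{ near }x,\qquad\text{if }\ |x|>\rho\ \text{ or }\ |\langle v_j,x[j]\rangle|<\tau\ \text{ for all }k\leq j\leq J .
\end{align}

\medskip\noindent\emph{Step 3: Random directions.}
Let $v_0,\dots,v_J$ be independent and uniformly distributed on the first $D$ unit coordinate vectors of $\ell_2$. The numbers $\tau$ and $\rho$ do not depend on $D$. The orthogonal projection $\Pi_Z$ onto a fixed subspace $Z\subset\ell_2$ with $\dim Z\leq M$ has trace at most $M$. Hence $\mathbb E|\Pi_Zv_j|^2\leq M/D$, and
\begin{align}\label{markov}
 \mathbb P\left(|\Pi_Zv_j|\geq\tau/\rho\right)\leq\frac{M\rho^2}{D\tau^2}.
\end{align}

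Fix a deterministic method and consider the following simulated run. At call $t$, let $k_t\in\{2t-2,2t-1\}$ be the index of the cell which belongs to the restricted block. Answer the call using $f_{v^{k_t}}$ instead of $f_v$; this is well defined by~\eqref{final-sandwich}. By induction, the $t$-th query depends only on $v_0,\dots,v_{2t-3}$, and its answer only on $v_0,\dots,v_{k_t}$.

For $k_t\leq j\leq J$, the cell $x^t[j]$ lies in a subspace $Z_{t,j}\subset\ell_2$ of dimension at most $M$ which is determined by $v_0,\dots,v_{j-1}$. For $j=k_t$, take the image of $Z_t$ under $x\mapsto x[j]$. For $j>k_t$, take the span of $x^t[j]$. Likewise, the span $Z_{T+1,J}$ of $\hat x[J]$ is determined by $v_0,\dots,v_{J-1}$. We apply~\eqref{markov} conditionally on $v_0,\dots,v_{j-1}$. With probability at least
\[
 1-(T+1)(J+1)\frac{M\rho^2}{D\tau^2},
\]
the projection of $v_j$ onto $Z_{t,j}$ has norm less than $\tau/\rho$ for all these pairs $(t,j)$. We choose $D$, independently of the method, so that this probability is at least $1-\delta$.

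On this event, each $x^t$ satisfies the condition in~\eqref{local} with $k=k_t$. So $x^t$ is a local minimizer of $f_v+r_t$, and by strong convexity it is the unique global one. The returned value and gradient are those of $f_v$ as well. By induction, the simulated run is the true run on $f_v$. Its output satisfies the condition in~\eqref{gap}.

For a randomized method, we average over its random choice. As $v$ takes finitely many values, there is one for which the bound in~\eqref{gap} holds at $\hat x$ with probability at least $1-\delta$. The theorem follows with $f:=\frac4\mu f_v$, $Q_f:=\frac2\mu Q_v$, $\Delta:=\frac4\mu|\min F|$ and $c_0:=\mu/4$.
\end{proof}

\begin{remark}[Further local information]
In Step~3, the true and the simulated objective agree in a neighborhood of $x^t$. All lower bounds therefore remain valid if a call also returns any other local information at $x^t$, such as higher derivatives where they exist.
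\end{remark}

\section{Non-strongly convex cases}\label{sec:weak}

Three relaxations of (P4) are analyzed in~\cite[Theorems~4.1, 5.1 and~6.1]{Both}. Under quasi-strong convexity with modulus $\sigma$, alternating minimization contracts the error by $(1-\frac1{\kappa_1})(1-\frac1{\kappa_2})$ per iteration. Under quadratic functional growth with modulus $\sigma$, the factor is $(1-\frac1{8\kappa_1})(1-\frac1{8\kappa_2})$. Under plain convexity, let the initial level set be compact and lie within distance $R$ of every minimizer. Then the error is $O(\min_i\{L_i/\beta_i\}R^2/k)$ after an initial phase of logarithmic length. None of these orders can be improved by any partitioned method.

\begin{corollary}[Optimality under relaxed convexity]\label{cor:three}
\mbox{}
\begin{itemize}
 \item[(a)] Let $\mathrm{(P4)}$ be replaced by quasi-strong convexity or by quadratic functional growth, in the setting of~\cite{Both}. For $\kappa:=\min\{\kappa_1,\kappa_2\}\geq\kappa_0$ and $\eps\leq\eps_0$, every partitioned method needs at least $c\,\kappa\ln(1/\eps)$ calls in the worst case.
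 \item[(b)] Let $T,M\geq1$ and $L,R>0$. There are finite-dimensional normed spaces with $\beta_1=\beta_2=1$ such that the following holds for $g_1\equiv g_2\equiv0$ and $x^0=0$. For each randomized partitioned method with $T$ calls and coarse dimension $M$, there is a convex function $f$ with $L$-Lipschitz gradient, whose initial level set lies within distance $R$ of its unique minimizer, such that, with probability at least $\frac34$,
 \[
  f(\hat x)-\min f\geq c\,\frac{LR^2}{T}.
 \]
\end{itemize}
\end{corollary}

\begin{proof}
(a) Strong convexity implies both conditions with the same modulus. Apply Theorem~\ref{thm:main}(b) with $d_1=d_2=\infty$.

(b) Apply Theorem~\ref{thm:hard} with $T<n\leq2T$ and $\delta=\frac14$. Restrict each block to the span of the corresponding components of the finitely many minimizers, and use the norms induced by~\eqref{norm}. A method for the restricted problem yields one for the original problem, by extending each $r_t$ by $\infty$. The gradients are Lipschitz with constant $L_0:=C_0n$, and the initial level sets have radius at most $R_0:=\sqrt{2\Delta}$. With probability at least $\frac34$, the error is at least
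\[
 \frac{c_0}{16}\Delta=\frac{c_0}{32}R_0^2\geq\frac{c_0}{64C_0}\,\frac{L_0R_0^2}{T}.
\]
Scaling the values and the argument of $f$ gives arbitrary $L$ and $R$.
\end{proof}

\subsection{Hilbert spaces with an unknown inner product}

In applications, such as splitting schemes for coupled partial differential equations~\cite{BKNR}, the norm which certifies fast convergence depends on the problem. Alternating minimization benefits from this norm without knowing it. The next result shows that no accelerated method shares this property.

Let $\mathcal U_\kappa$ be the class of differentiable functions on $\ell_2\times\ell_2$ which are $\sigma$-strongly convex with $\kappa\sigma$-Lipschitz gradient, for some $\sigma>0$ and for \emph{some} equivalent inner product in which the two blocks are orthogonal.

\begin{corollary}[Acceleration requires the inner product]\label{cor:hilbert}
Let $\kappa\geq\kappa_0$ and $\eps\leq\eps_0$. The number of calls needed to reduce the error by the factor $\eps$ for all $f\in\mathcal U_\kappa$, with probability at least $\frac12$, is $\Theta(\kappa\ln(1/\eps))$. It is attained by alternating minimization. If the inner product is given to the method, $O(\sqrt\kappa\ln(1/\eps))$ calls suffice.
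\end{corollary}

\begin{proof}
Both upper bounds follow from Lemma~\ref{lem:upper}. For the lower bound, identify $\ell_2\times\ell_2$ with $\HH$, and let $n\geq2$ be the largest power of two with $2C_0n\leq\kappa$. For $f$ as in Theorem~\ref{thm:hard}, put
\[
 |h|_f^2:=\min_{h_2'}Q_f(h_1,h_2')+\min_{h_1'}Q_f(h_1',h_2).
\]
This is a quadratic form for which the blocks are orthogonal. It satisfies
\[
 \|h\|^2\leq\|(h_1,0)\|^2+\|(0,h_2)\|^2\leq|h|_f^2\leq2Q_f(h).
\]
So $|\cdot|_f$ is an equivalent Hilbert norm, and $\frac12|h|_f^2\leq f''[h]\leq C_0n|h|_f^2$. Thus $f\in\mathcal U_\kappa$, and we conclude as in the proof of Theorem~\ref{thm:main}.
\end{proof}

Consider a partitioned method which commutes with all invertible linear changes of variables within the blocks. Examples are block over-relaxation, and extrapolation of block solves with coefficients obtained from function values, duality pairings or subspace searches. Its worst case for the standard inner product equals its worst case on $\mathcal U_\kappa$. Hence it cannot improve on the order $\kappa\ln(1/\eps)$, even for the standard norm of $\ell_2\times\ell_2$.

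\section{Conclusions}

We determined, up to absolute constants, the worst-case cost of solving a strongly convex two-block problem by block solves and derivatives. Each block offers two options: alternating minimization at the cost $\kappa_i$, or acceleration in an equivalent Hilbert norm at the cost $d_i\sqrt{\kappa_i}$, per digit of accuracy. No partitioned method improves on the best of these four. In particular, the Banach space rates of~\cite{Both} are the true cost of decoupling, and the faster convergence available for quadratic problems does not extend to non-linear ones.

The results are worst-case statements over spaces and functions. The absolute constants are large and have not been optimized, and the hard instances require a very high dimension. Faster methods are not excluded in moderate dimension, in a particular space, or for objectives with additional structure.

\end{document}
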